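# Is RLHF Computationally Harder than Standard RL? The von Neumann Winner under Tversky's Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences are intransitive, reinforcement learning from human feedback (RLHF) aims for the von Neumann winner. In tabular MDPs, this policy can be learned in polynomial time if the evaluator looks only at final states. This paper studies evaluators who compare two trajectories step by step, following the two classical models of Tversky (1969). We prove that the winner becomes intractable even in known MDPs with a constant number of states and actions. Specifically, (1) if the evaluator adds up any nonlinear monotone odd function of the per-step reward differences, then approximating the winner to a constant accuracy is PSPACE-hard with 42 states and two actions; (2) if the evaluator follows the first noticeable difference, or any other nontrivial rule for combining noticeable differences, the problem is PSPACE-hard when the number of states and the inverse accuracy are both polynomial in $\log^* H$, where $H$ is the horizon. In the second case, either parameter can be made constant if the other grows like an iterated logarithm. In both models we also prove, unconditionally, that an approximate winner may need memory nearly linear in $H$.

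## 1 Introduction

In reinforcement learning (RL) with a Markov reward, planning is easy. Once a tabular MDP is known, dynamic programming finds an optimal policy, and that policy needs no memory.

RLHF replaces the reward by comparisons between trajectories. Wang, Liu and Jin (2023) showed that this replacement costs little in samples. For preferences that come from no utility, they adopt the *von Neumann winner*, a policy that is preferred to every rival at least half of the time. They identify it with a restricted Nash equilibrium of a Markov game in which two players control separate copies of the MDP and cannot see each other. In tabular MDPs, their algorithm is computationally efficient when the preference depends on the two final states. For preferences that depend on whole trajectories, they bound only the sample complexity.

They motivate general preferences by the experiments of Tversky (1969), who proposed two models of intransitive choice. In the *additive-difference model*, a person compares two options attribute by attribute, perceives each difference nonlinearly, and adds up the results. In the *lexicographic semiorder*, the person follows the first difference that is large enough to notice.

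With time steps as the attributes, both models describe an evaluator who watches two trajectories side by side and reads the same Markov reward that standard RL would maximize. The first evaluator keeps a running total, and the second is an automaton with three states. One might hope to add this memory to the state and return to the final-state case. We therefore ask:

**Can the von Neumann winner be found efficiently when trajectories are compared step by step?**

The answer is negative, even when everything is known and the MDP has very few states.

- For additive-difference preferences, we prove a dichotomy (Section 3). If differences are perceived linearly, the preference has a utility, and for Lipschitz links the winner can be approximated in polynomial time. For *every* nonlinear perception function, the problem is PSPACE-hard with 42 states, two actions and an absolute constant accuracy. An approximate winner may need $\Omega(H)$ bits of memory, the same order as the entire history.

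- For the lexicographic semiorder, and for *every* nontrivial rule that combines noticeable differences, the problem is PSPACE-hard when the number of states and the inverse accuracy are polynomial in $\log^* H$ (Section 4). An approximate winner may need $H^{1-o(1)}$ bits of memory. As a function of the number of states and the inverse accuracy, this is a tower of exponentials of polynomial height.

The second result does not follow from the hardness of partially observable MDPs (POMDPs). For the lexicographic semiorder with a constant number of states, a best response to any Markov policy can be approximated in polynomial time. The Markov game is also easy if the players may see each other. The difficulty comes from the restricted equilibrium, in which each player can force the other to remember a long string by secretly holding a much shorter one.

### 1.1 Related work

**RL from general preferences.** The von Neumann winner was brought to dueling bandits by Dudík et al. (2015). Chen et al. (2022) and Wang et al. (2023) give statistical guarantees in MDPs, and Swamy et al. (2024) reduce the problem to no-regret self-play. Gilbert et al. (2015) treat preferences between accumulated rewards by augmenting the state. Carr et al. (2026) study an infinite-horizon preference model in which Markov policies remain optimal. To our knowledge, the complexity of the winner under Tversky's models has not been studied.

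**Hardness of planning and of games.** Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis, 1987) and hard to approximate (Lusena et al., 2001). The standard reduction hides a random clause in the state, so the number of states grows with the formula. Games between competing provers are also hard (Feige and Kilian, 1997), but their referee performs an arbitrary polynomial-time computation. Our evaluator is fixed and sends no messages, and our states are too few to name a clause.

**Techniques we build on.** Our source of hardness is the theorem of Condon et al. (1997), combined with the clause–variable consistency test of Fortnow et al. (1994). We symmetrize games in the manner of Brown and von Neumann (1950). Provers who store the memory of a finite verifier appear in Feige and Shamir (1992). Gensbittel et al. (2022) use a chain of reports in which two opponents keep each other truthful, and Azar and Micali (2012) use Brier's quadratic scoring rule in proof systems. Repeated logarithmic compression underlies the non-elementary lower bounds of Frick and Grohe (2004). Our main technical contribution is to realize such a chain with two independent, very small MDPs and an arbitrary fixed rule.

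## 2 Preliminaries

We consider episodic MDPs with horizon $H$, $S$ states, $A$ actions and a fixed initial state. The transitions $\mathbb P_h$ and rewards $r_h(s,a)\in[-1,1]$ depend on the step $h$ and are given as tables of rational numbers. Policies may be randomized and history-dependent. In particular, a mixture of policies is equivalent to a policy.

A preference specifies $M[\tau,\tau']=\Pr[\tau\succ\tau']$ for each pair of trajectories, with $M[\tau,\tau']+M[\tau',\tau]=1$. We write $G=2M-1$. For policies, $G(\pi,\pi')$ is the expectation of $G$ over independent trajectories of $\pi$ and $\pi'$.

**Definition 1.** A policy $\pi$ is an *$\epsilon$-approximate von Neumann winner*, or *$\epsilon$-winner*, if
$$\mathrm{Gap}(\pi):=\max_{\pi'}G(\pi',\pi)\le\epsilon .$$

This gap equals the duality gap used by Wang et al. (2023). Below, $r_h$ and $r'_h$ denote the rewards of $\tau$ and $\tau'$ at step $h$.

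### 2.1 Additive-difference preferences

A *link* is a nondecreasing function $\sigma$ with $\sigma(x)+\sigma(-x)=1$ and $\sigma(x)\to1$ as $x\to\infty$.

**Definition 2.** For a link $\sigma$ and an odd nondecreasing function $\varphi:[-2,2]\to\mathbb R$, the *additive-difference preference* is
$$M[\tau,\tau']=\sigma\Big(\sum_{h=1}^H\varphi(r_h-r'_h)\Big).$$

Linear $\varphi$ and logistic $\sigma$ give the Bradley–Terry model. With $\varphi=\mathrm{sign}$, the evaluator counts the steps won by each side.

### 2.2 Verdict-based preferences

Step $h$ is *decisive* if $|r_h-r'_h|>1$, and its *verdict* is the sign of $r_h-r'_h$. The verdicts of the decisive steps, in order, form a word $w(\tau,\tau')\in\{+,-\}^*$. We write $-w$ for the word with every letter flipped.

**Definition 3.** A *rule* is a function $F:\{+,-\}^*\to[-1,1]$ with $F(-w)=-F(w)$. Its *verdict-based preference* is $G[\tau,\tau']=F(w(\tau,\tau'))$.

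The lexicographic semiorder returns the first letter, or zero on the empty word. Other examples are the last letter and the majority letter.

### 2.3 Computation and memory

The evaluator is fixed, and the input is the MDP. We say that finding an $\epsilon$-winner is *PSPACE-hard* if every PSPACE language has a polynomial-time map from strings to MDPs, together with a randomized polynomial-time test that runs a given policy, such that:

- for strings in the language, every $\epsilon$-winner passes with probability at least $0.99$;
- for other strings, every policy fails with probability at least $0.99$.

In that case, an efficient randomized algorithm that outputs a circuit for an $\epsilon$-winner would give $\mathrm{BPP}=\mathrm{PSPACE}$. The mere existence of polynomial-size circuits would give $\mathrm{MA}=\mathrm{PSPACE}$. If $M$ is efficiently computable, this also applies to learning algorithms, because episodes and comparisons can be simulated.

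Polynomial space is always enough. The following is a simple instance of the multiplicative-weights approach of Gutoski and Wu (2013).

**Proposition 1.** *If $M$ can be evaluated to any given number of bits in polynomial time, then an $\epsilon$-winner can be executed in space polynomial in the input size and $1/\epsilon$.*

A policy *uses $B$ bits of memory* if it can be run by a controller that carries only a $B$-bit register between steps. The controller may freely read the clock, the current state and an unlimited random seed. Mixtures of Markov policies therefore use no memory.

We write $\lg x=\max\{1,\log_2x\}$, and $\lg^{(k)}$ for its $k$-fold iterate. The least $k$ with $\lg^{(k)}x=1$ is $\log^*x$.

## 3 RLHF from Additive-Difference Preferences

We start from a single-agent problem in which an agent must agree with its own distant past. We then build an MDP whose von Neumann winner has to solve that problem.

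### 3.1 A reduction from recall processes

**Definition 4.** A *recall process of length $n\ge2$* is an MDP with four states, two actions and $2n$ transitions, in which every state displays a bit. The bits displayed after the first $n$ transitions are called $z_1,\dots,z_n$. The remaining bits are called $z'_1,\dots,z'_n$, and they appear in an order that is part of the description. The error of a policy is
$$\mathrm{err}=\frac1n\sum_{e=1}^n\Pr[z_e\ne z'_e],$$
and $\mathrm{OPT}$ is the least error of any policy.

**Example 1 (Copying).** The bits $z_e$ are independent fair coins, and the bits $z'_e$ are chosen by the agent in the same order. Here $\mathrm{OPT}=0$.

**Example 2 (Stochastic satisfiability).** Take a formula with three literals per clause. Its variables are assigned in a fixed order, some by the agent and the others by fair coins. Let $n$ be the number of literal occurrences.

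The first half of the process lists the occurrences by variable. It assigns each variable at its first occurrence and displays that value at all of its occurrences.

The second half lists the occurrences by clause, and the agent claims a value for each. If the first two claims of a clause do not satisfy it, the third is forced to. The state holds the displayed bit and whether the current clause has been satisfied.

Each falsified clause forces one wrong claim, and no other wrong claim is needed. Hence $3\,\mathrm{OPT}$ is the least expected fraction of falsified clauses.

**Theorem 2 (Condon et al., 1997).** *There is a constant $c_0>0$ for which the following is PSPACE-hard under polynomial-time reductions. Given such a formula and a rational $\omega$, distinguish whether the least expected fraction of falsified clauses is at most $3\omega$ or at least $3(\omega+c_0)$.*

Given a recall process, we build an MDP from four components.

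**Roles.** The first transition makes the agent a *prover* or an *auditor*, each with probability $1/2$. It also gives the agent a uniformly random *share* in $\mathbb Z_T$, where $T$ is the number of *tests*. Role and share stay in the state.

A policy is thus a pair $(\mu,\nu)$ of a prover strategy and an auditor strategy. Let $U(\mu,\nu)$ be the expected value of $G$ when a prover trajectory is compared with an independent auditor trajectory. The *active test* $J$ is the sum of their shares. Neither player knows it.

**Slots.** Rewards are zero except in *slots*. A slot has a sign $\chi\in\{+,-\}$, and in it a player either signals or stays silent. A silent player receives zero rewards.

For a verdict-based preference, a slot is one step. A signalling prover receives $\chi$, and a signalling auditor receives $-\chi$.

For an additive-difference preference with nonlinear $\varphi$, fix rationals $x,y\in[-1,1]$ with
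$$\Delta:=\varphi(x+y)-\varphi(x)-\varphi(y)>0 .$$
They exist because $\varphi$ is odd, and a monotone function that is additive on the rationals is linear. A slot is now three steps. A signalling prover receives $\chi\cdot(x,-x,0)$, and a signalling auditor receives $\chi\cdot(-y,0,y)$.

If a prover and an auditor both signal, the slot contributes the verdict $\chi$, or the amount $\chi\Delta$, from the prover's side. We say that it *emits* the letter $\chi$. In every other case, including two players with the same role, its total contribution is nothing.

**Contacts.** A *contact* consists of $2T$ slots, indexed by $(k,\chi)\in\mathbb Z_T\times\{+,-\}$. It assigns to each test $t$ a letter $\chi_t$ and a probability $p_t$. These may depend on the time and on the prover's displayed bit. Each player is present or absent, and an absent player is silent.

- A present auditor signals in the two slots where $k$ equals its share.
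- In slot $(k,\chi)$, a present prover lets $t$ be $k$ plus its own share. It signals if $\chi=\chi_t$ and a fresh coin with mean $p_t$ lands heads.

The signals are part of the dynamics and are not chosen by the players. If both players are present, the contact emits $\chi_J$ with probability $p_J$. Otherwise it emits nothing.

**Rounds.** The episode starts with a preamble of contacts, at which both players are present. Two rounds follow. Each has $n$ blocks, labelled by $[n]$ in the order in which the recall process displays its bits.

In the opening step of each block, the prover advances the recall process by one transition. It is present in every block.

The auditor is present in exactly one block per round, called its *pointer*. The first pointer $i_0$ is uniform: if the auditor has not yet entered a block, chance makes it enter block $e$ with probability $1/(n-e+1)$. In the second round, it decides at each opening step whether to enter, and the last block is forced. This gives the pointer $i'_0$.

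We write $z=z_{i_0}$ and $z'=z'_{i'_0}$. The auditor's state records only whether it is before, inside or after its block. Nothing in the dynamics forces $i'_0=i_0$, so the preference has to do it.

An *honest prover* follows an optimal policy of the recall process and ignores its share and coins. An *honest auditor* chooses $i'_0=i_0$. Any prover strategy $\mu$ induces a randomized policy of the recall process, so $\mathrm{err}(\mu)\ge\mathrm{OPT}$.

**Definition 5.** The MDP *enforces* the recall process with *strength* $\rho>0$ if there are strategies $\mu^\circ,\nu^\circ$ and a number $a$ such that, for all $\mu$ and $\nu$,
$$U(\mu^\circ,\nu)\ge a-\rho\,\mathrm{OPT},\qquad U(\mu,\nu^\circ)\le a-\rho\,\mathrm{err}(\mu).$$

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. Suppose every recall process can be turned in polynomial time into an MDP of the above form that enforces it with strength $\rho$. If $\epsilon\le c\rho$, then finding an $\epsilon$-winner in these MDPs is PSPACE-hard. In any such MDP for Example 1, every $\epsilon$-winner uses at least $n/2-\log_2S$ bits of memory.*

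The proof is in Appendix B.

### 3.2 Instantiation with a running total

An additive-difference evaluator can hold the pointer in its running total. Let $\psi(k)=2\sigma(k\Delta)-1$ be the payoff when the emitted letters sum to $k$. Fix a positive integer $b$ with $v:=\psi(b)\ge1/2$.

We use $T=6$ tests. Two are *recall tests*, one of each sign. Four are *pointer tests*, two of each sign. A test with sign $\chi$ emits letters with the following sums:

| Test | Preamble | First round | Second round |
|---|---|---|---|
| Recall | $b$ | $2b\chi z$ | $-2b\chi z'$ |
| Pointer | $-b$ | $2b\chi i_0$ | $-2b\chi i'_0$ |

This takes $b$ contacts in the preamble and $2bn$ contacts per block, all with probabilities zero or one. The player being tested receives a head start. If its two reports differ, a term of random sign overwhelms that head start.

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for every additive-difference preference with nonlinear $\varphi$. In MDPs with $42$ states and two actions, finding an $\epsilon_0$-winner is PSPACE-hard. Moreover, for arbitrarily large $H$, there are such MDPs in which every $\epsilon_0$-winner uses $\Omega(H)$ bits of memory. The implied constant depends on $\sigma$ and $\varphi$.*

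The proof is in Appendix C. The theorem covers perturbations of the Bradley–Terry model as small as $\varphi(x)=x+10^{-9}x^3$. The size of the perturbation affects only a constant factor in the horizon. The linear case is tractable.

**Proposition 5.** *If $\varphi$ is linear, $\sigma$ is Lipschitz and $M$ is efficiently computable, then an $\epsilon$-winner can be found in randomized time polynomial in the input size and $1/\epsilon$.*

**Comparison with other approaches.** The adversarial-MDP reduction of Wang et al. (2023) outputs a mixture of Markov policies. By Theorem 4, applying it to a nonlinear additive-difference preference can require an augmented MDP with $2^{\Omega(H)}$ states. This holds for any method that mixes Markov policies of an augmented MDP, and it needs no complexity assumption.

### 3.3 Extension to deterministic transitions

Hardness remains when the environment has no randomness, as in text generation.

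**Proposition 6.** *There are absolute constants $S_1$ and $\epsilon_1>0$ such that the following holds for every additive-difference preference with nonlinear $\varphi$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds an $\epsilon_1$-winner in deterministic MDPs with $S_1$ states and two actions.*

## 4 RLHF from Verdict-Based Preferences

A lexicographic evaluator has no running total, so neither the evaluator nor the state can hold a pointer. We will use only the following property, which every nonzero rule has.

**Lemma 7.** *If $F\not\equiv0$, there are a word $w$ and letters $\alpha,\alpha'$ such that*
$$\kappa:=F(w\alpha\alpha')-F(w\alpha)-F(w\alpha')+F(w)>0 .$$

For the lexicographic semiorder, take $w$ empty and $\alpha=\alpha'=-$. In the resulting MDPs, no comparison has more than two decisive steps.

### 4.1 Protecting a pointer via nested hashing

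The prover will check the auditor's pointer with a secret hash function. The prover could then frame the auditor by changing the seed between rounds. So the auditor checks that seed with a second hash function, whose seed is exponentially shorter, and so on.

Fix an even $L\ge2$, and let $q=4L$ and $\delta=1/(2L)$. Starting from $n_0=n$, Appendix D constructs sizes $n_\ell\ge2$ and explicit functions $C_\ell:[n_\ell]\times[n_{\ell+1}]\to\mathbb Z_q$ such that
$$\Pr_{j\sim\mathrm{Unif}[n_{\ell+1}]}\big[C_\ell(i,j)=C_\ell(i',j)\big]\le\delta\quad\text{for } i\ne i', \tag{1}$$
$$n_\ell\le\big(512L^2\lg^{(\ell)}n\big)^3\quad\text{for }\ell\ge1 . \tag{2}$$

**Tours.** The players have too few states to compute a hash, so we let the clock compute it. Consider the tree whose nodes at depth $\ell=0,\dots,L$ have $n_\ell$ children. The auditor owns the nodes of even depth, and the prover owns those of odd depth.

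Each round is now a depth-first tour of this tree, with one step for entering and one for leaving each node. The subtrees of the root are the blocks of Section 3.1, and they open as before. Every leaf has one contact. Presence is determined as follows.

- Both players are present at the root.
- A player who is present at an opponent's node is present at all of its children.
- A player who is present at its own node is present at exactly one child. Below the root, it accepts or declines each child as the tour reaches it, until it accepts one. The last child is forced.
- A player who is absent from a node is absent from its whole subtree.

To follow these rules, the state records two things: the depth of the deepest node on the current path at which the player is present, and whether it has made its choice there. This takes $O(L)$ values.

By induction on the depth, exactly one leaf in each round has both players present. We record these two leaves, together with the prover's bits, as
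$$u=(z,i_0,\dots,i_L),\qquad u'=(z',i'_0,\dots,i'_L).$$
The clock determines the address of each leaf. The contact at a leaf may therefore depend on all the hash values of its address.

An honest player now also draws an independent uniform index for each depth $\ell\ge1$ that it owns. It uses this index at every node of that depth, in both rounds.

**The score.** The last index is checked directly. We use a penalty $D$ with $D(i,i)=0$ and $D(i,i')\ge\gamma$ for $i\ne i'$. There are two choices, each with a multiplicity $m$ that will determine the number of tests:

- *Quadratic:* $D(i,i')=(i-i')^2/n_L^2$, with $\gamma=n_L^{-2}$ and $m=1$.
- *Hashed:* $D(i,i')=\Pr_j[C_L(i,j)\ne C_L(i',j)]$, with $\gamma=1/2$ and $m=n_{L+1}$.

Let $E_\ell$ be the event that $C_\ell(i_\ell,i_{\ell+1})\ne C_\ell(i'_\ell,i'_{\ell+1})$. For $-1\le\ell<L$, put $\lambda_\ell=\gamma(1-\delta)^{L-1-\ell}$, so that $\lambda_{-1}\ge\gamma/2$. The prover's score is
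$$K(u,u')=-\lambda_{-1}\mathbf 1[z\ne z']+\sum_{\ell=0}^{L-1}(-1)^\ell\lambda_\ell\mathbf 1[E_\ell]+D(i_L,i'_L).$$
A mismatch at depth $\ell$ is charged to the owner of that depth. The weights make the expected cost of changing an index at least the gain from framing the opponent one level higher.

**Lemma 8.** *If the prover is honest, then $\mathbb E K\ge-\lambda_{-1}\mathrm{OPT}$ against every auditor. If the auditor is honest, then $\mathbb E K\le-\lambda_{-1}\mathrm{err}(\mu)$ against every prover $\mu$.*

The score is a short sum of products of a function of $u$ and a function of $u'$. Lemma 7 lets any nonzero rule evaluate such products.

**Lemma 9.** *There are contacts with $T=O(mL^2)$ tests such that $U(\mu,\nu)=(\kappa m/T)\,\mathbb E K$ whenever at least one player is honest.*

The MDP therefore enforces the recall process with
$$\rho=\Omega(\kappa\gamma/L^2),\qquad S=O(mL^3). \tag{3}$$

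### 4.2 Hardness for every rule

**Theorem 10.** *Fix any rule $F\not\equiv0$ and any $k\ge1$. Consider MDPs with two actions and rewards in $\{-1,0,1\}$. In each of the following regimes, finding an $\epsilon$-winner is PSPACE-hard, and there are instances with arbitrarily large $H$ in which every $\epsilon$-winner uses $H^{1-o(1)}$ bits of memory:*

1. *$S=O(1)$ and $\epsilon=1/\lg^{(k)}H$;*
2. *$S\le\lg^{(k)}H$ and $\epsilon=\Omega(1)$;*
3. *$S$ and $1/\epsilon$ are both bounded by a polynomial in $\log^*H$.*

*The implied constants depend on $F$ and $k$.*

The proofs for this section's construction are in Appendix D. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, the third regime rules out a running time of $f(S,A,1/\epsilon)$ times a polynomial in the input size, for any $f$ bounded by a fixed tower of exponentials.

**Comparison with partial observability.** Two closely related problems are solvable in polynomial time in the first regime.

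**Proposition 11.** *Consider the lexicographic semiorder. If the two players may observe each other, a Nash equilibrium can be computed in polynomial time. If they may not, an $\epsilon$-best response to a given Markov policy can be computed in time $(SH/\epsilon)^{O(S)}$ times a polynomial in the input size.*

## 5 Conclusion

Wang et al. (2023) found that preference feedback adds little statistical difficulty to RL. We have shown that it can add a great deal of computational difficulty. Under both of Tversky's models, approximating the von Neumann winner is PSPACE-hard in MDPs with constantly many states, and the winner may need nearly linear memory.

Several questions remain open.

1. For the lexicographic semiorder, Theorem 10 needs either $S$ or $1/\epsilon$ to grow, although very slowly. We do not know whether a polynomial-time algorithm exists when both are fixed.
2. Our constant $\epsilon_0$ is small, because it comes from Theorem 2. What is the best worst-case win rate that an efficient algorithm can guarantee?
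3. Our instances encode the input in step-dependent transitions and rewards. How much memory can a winner need in a fixed stationary MDP as $H$ grows?

## A Proofs of the Upper Bounds

**Proof of Proposition 1.** Round $G$ to a dyadic grid with error at most $\epsilon/3$, keeping it antisymmetric and in $[-1,1]$. We run Hedge at every history, as Even-Dar et al. (2009) do at every state, for $N=\lceil18H^2\ln A/\epsilon^2\rceil$ iterations. The case $A=1$ is trivial.

For a history $x$, let $Q_t(x,a)$ be the expected rounded payoff of taking $a$ and then following $\pi_t$, against an independent trajectory of $\pi_t$. Let $\pi_t(\cdot\mid x)$ be a dyadic distribution within $\ell_1$ distance $\epsilon/(3H)$ of the Hedge distribution for the gains $Q_1(x,\cdot),\dots,Q_{t-1}(x,\cdot)$.

The regret at each history is at most
$$\sqrt{2N\ln A}+\frac{N\epsilon}{3H}\le\frac{2N\epsilon}{3H}.$$
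In the rounded game $G(\pi_t,\pi_t)=0$, so the performance difference lemma gives $\sum_tG(\pi,\pi_t)\le2N\epsilon/3$ for every $\pi$. The uniform mixture of the $\pi_t$ is therefore an $\epsilon$-winner of the original game.

Each $Q_t(x,a)$ is a sum over pairs of trajectories, whose terms have a common denominator of polynomial length. It can be accumulated in polynomial space using calls to $\pi_t$, which in turn calls $Q_1,\dots,Q_{t-1}$. The recursion has depth at most $2N$. ∎

**Proof of Proposition 5.** Round the rewards to a grid of mesh $\Theta(\epsilon/H)$, fine enough to change $G$ by at most $\epsilon/2$. The accumulated reward then takes $O(H^2/\epsilon)$ values. Add it to the state and append one step. The preference now depends only on final states, so the algorithm of Wang et al. (2023, Section 4.2) finds an $\epsilon/2$-winner in polynomial time. ∎

**Proof of Proposition 11.** With mutual observation, the game is a zero-sum Markov game with $S^2$ undecided states and two absorbing states. Backward induction solves it.

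For the best response, define a hidden variable with $S+2$ values. It equals the opponent's state if no step has been decisive, and the first verdict otherwise. The two trajectories are independent. Hence the law of this variable given the responder's history evolves by a stochastic matrix determined by $(h,s_h,a_h)$. The payoff is linear in the final law, with coefficients in $[-1,1]$.

After each step, round this law to an $\ell_1$-net of mesh $\epsilon/(2H)$. Stochastic matrices do not increase $\ell_1$ distances, so the payoff of each trajectory changes by at most $\epsilon/2$. Dynamic programming over the net gives an $\epsilon$-best response. ∎

## B Proof of Proposition 3

Two trajectories with the same role always tie. Hence, for $\pi=(\mu,\nu)$ and $\pi'=(\mu',\nu')$,
$$G(\pi',\pi)=\tfrac14\big(U(\mu',\nu)-U(\mu,\nu')\big).$$
Taking $\pi'=(\mu^\circ,\nu^\circ)$ gives
$$\mathrm{err}(\mu)\le\mathrm{OPT}+4\,\mathrm{Gap}(\pi)/\rho. \tag{4}$$
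Set $c=\min\{c_0/8,\,1/40\}$.

**Hardness.** Apply the construction to Example 2. If $\mathrm{OPT}\le\omega$, then by (4) every $\epsilon$-winner has error at most $\omega+c_0/2$. If $\mathrm{OPT}\ge\omega+c_0$, then every policy has error at least $\omega+c_0$. Running the policy as a prover $O(c_0^{-2})$ times separates these cases. Theorem 2 completes the argument.

**Memory.** Apply the construction to Example 1. By (4), every $\epsilon$-winner has error at most $1/10$. Condition on the role being prover, and write $Z=(z_e)_e$ and $Z'=(z'_e)_e$.

Let $W$ consist of the register and the MDP state between the two rounds. The string $Z$ is uniform and independent of the controller's seed. Given $W$ and the seed, $Z'$ is independent of $Z$. Therefore
$$I(Z;Z')\le I(Z;W\mid\text{seed})\le B+\log_2S .$$
Let $h_2$ be the binary entropy. Fano's inequality for each bit and the concavity of $h_2$ give
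$$I(Z;Z')\ge n\big(1-h_2(1/10)\big)\ge n/2 .$$
Hence $B\ge n/2-\log_2S$. ∎

## C Proofs for Additive-Difference Preferences

### C.1 Proof of Theorem 4

For an integer $d$, define
$$\theta(d)=\tfrac12\big[\psi(b+2bd)+\psi(b-2bd)\big].$$
Then $\theta(0)=v$. For $d\ne0$, since $\psi$ is odd and nondecreasing and $v\ge1/2$,
$$0\le\theta(d)=\tfrac12\big[\psi((2|d|+1)b)-\psi((2|d|-1)b)\big]\le\frac{1-v}2\le\frac v2 .$$
Put $\rho=(v-\theta(1))/3$. Then $\rho\ge v/6\ge1/12$.

Suppose one player is honest. Its share is uniform and independent of its own pointers or bits and of the other player's entire trajectory, taken together. So $J$ is uniform and independent of $(z,z',i_0,i'_0)$. Averaging over the six tests gives $U=\mathbb E Y$, where
$$Y=\tfrac13\theta(z-z')-\tfrac23\theta(i_0-i'_0).$$
If $i'_0\ne i_0$, then $Y\ge-v/3$. It follows that
$$Y\ge-v/3-\rho\,\mathbf 1[z_{i_0}\ne z'_{i_0}],\quad\text{with equality when }i'_0=i_0 . \tag{5}$$

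The pointer $i_0$ is uniform and independent of the prover's bits. Taking expectations in (5) shows that the honest strategies satisfy Definition 5 with $a=-v/3$.

The prover needs $6\cdot4$ states for its share and the recall process. The auditor needs $6\cdot3$ states for its share and its position. These states and the clock determine all signals, so $S=42$. The horizon is $O(bn^2)$, and Proposition 3 gives hardness with $\epsilon_0=c/12$.

For Example 1 we shorten the horizon, using that both rounds list the blocks in the order $1,\dots,n$. Give each block two groups of $2b$ contacts.

- The first group serves only the recall tests, exactly as before.
- The second group serves only the pointer tests. Each contact emits $\chi$ in the first round and $-\chi$ in the second. The auditor is present at this group in every block up to and including its chosen block.

The emitted sums and the states are unchanged, and now $H=O(bn)$. Proposition 3 gives the bound of $\Omega(H)$ bits. ∎

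### C.2 Proof of Proposition 6

Use Example 2 with no random variables. By the PCP theorem (Arora et al., 1998), there is $c_1>0$ such that distinguishing $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge c_1$ is NP-hard.

Let the agent choose its role, its share and its first pointer through its actions. An honest player chooses the share and the pointer uniformly and independently. All transitions are now deterministic.

Let $N=\lceil2/c_1\rceil$. Use $N$ copies of the six tests, together with $2N+1$ tests that only emit $b$ positive letters in the preamble. Then $T=8N+1$, and the number of states is an absolute constant. When one player is honest,
$$T\cdot U=6N\,\mathbb EY+(2N+1)v .$$

If $\mathrm{OPT}=0$, then (5) shows that the honest prover guarantees $U\ge v/T$. If $\mathrm{OPT}\ge c_1$, the honest auditor guarantees
$$U\le(v-6N\rho c_1)/T\le-v/T .$$

Suppose a policy chooses the auditor role with probability $p$. Equal roles tie, so its gap is at least $pv/T$ in the first case and at least $(1-p)v/T$ in the second. With $\epsilon_1=1/(6T)$, an $\epsilon_1$-winner has $p\le1/3$ in the first case and $p\ge2/3$ in the second. Sampling its role distinguishes the two cases. ∎

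## D Proofs for Verdict-Based Preferences

### D.1 Proof of Lemma 7

Suppose the expression vanishes for all $w,\alpha,\alpha'$. Then the increment $F(w\alpha')-F(w)$ does not change when a letter is appended to $w$. Since $F$ is zero on the empty word, this increment always equals $F(\alpha')$. So $F(w)$ is $F(+)$ times the sum of the letters of $w$. Boundedness forces $F(+)=0$, and hence $F\equiv0$.

Thus some choice gives a nonzero value. Flipping all letters, if necessary, makes it positive. ∎

### D.2 The hash functions

Given $n_\ell$, let $d=\lceil\log_2n_\ell\rceil$ and choose a prime $p\in[qd,2qd]$. For $i\in[n_\ell]$, let $P_i$ be the polynomial over $\mathbb F_p$ whose coefficients are the $d$ binary digits of $i-1$. A seed is a triple $j=(j_1,j_2,j_3)\in\mathbb F_p^3$ with $j_2\ne0$, and
$$C_\ell(i,j)=\big((j_2P_i(j_1)+j_3)\bmod p\big)\bmod q .$$

Two distinct polynomials agree at a random $j_1$ with probability less than $d/p\le1/q$. If they disagree, the outputs collide with probability at most $1/q$ (Carter and Wegman, 1979). Since $2/q=\delta$, this proves (1).

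The number of seeds satisfies $n_{\ell+1}\le p^3\le(16L\lg n_\ell)^3$, which gives (2) for $\ell=1$. If (2) holds for $\ell$, then
$$\lg n_\ell\le3(10+2\log_2L)\lg^{(\ell+1)}n .$$
Since $48(10+2\log_2L)\le512L$ for $L\ge2$, it also holds for $\ell+1$.

### D.3 Proof of Lemma 8

Let $d_\ell=\Pr[i_\ell\ne i'_\ell]$. Fix an honest player and a depth $\ell<L$.

If the honest player owns depth $\ell$, then $i_\ell=i'_\ell$. A mismatch requires different seeds, so
$$\Pr[E_\ell]\le d_{\ell+1}. \tag{6}$$

Suppose instead that the opponent owns depth $\ell$. The pair $(i_\ell,i'_\ell)$ is a function of the opponent's trajectory and of the honest player's indices at smaller depths. The honest index $i_{\ell+1}=i'_{\ell+1}$ is uniform and independent of these. By (1),
$$\Pr[E_\ell]\ge(1-\delta)d_\ell. \tag{7}$$

Recall that $(1-\delta)\lambda_\ell=\lambda_{\ell-1}$ and $\gamma=\lambda_{L-1}$.

If the auditor is honest, then $D=0$ and $\Pr[z\ne z']=\mathrm{err}(\mu)$. Apply (6) at even depths and (7) at odd depths:
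$$\mathbb EK\le-\lambda_{-1}\mathrm{err}(\mu)+\sum_{\ell<L\text{ odd}}\big(\lambda_{\ell-1}-(1-\delta)\lambda_\ell\big)d_\ell=-\lambda_{-1}\mathrm{err}(\mu).$$

If the prover is honest, then $\Pr[z\ne z']\le\mathrm{OPT}+d_0$, because $i_0$ is uniform and independent of the prover's bits. Also $\mathbb ED\ge\gamma d_L$. Apply (6) at odd depths and (7) at even depths:
$$\mathbb EK\ge-\lambda_{-1}\mathrm{OPT}+\sum_{\ell<L\text{ even}}\big((1-\delta)\lambda_\ell-\lambda_{\ell-1}\big)d_\ell+(\gamma-\lambda_{L-1})d_L=-\lambda_{-1}\mathrm{OPT}.$$
∎

### D.4 Proof of Lemma 9

**Decomposition.** Any mismatch indicator can be written as
$$\mathbf 1[X\ne X']=\sum_a\mathbf 1[X=a]\,\mathbf 1[X'\ne a].$$
For the quadratic penalty, put $x=i_L/n_L$ and $x'=i'_L/n_L$, and use
$$(x-x')^2=x^2\cdot1-x\cdot x'-x\cdot x'+1\cdot x'^2 .$$
Absorb each weight $\lambda_\ell\le1$ into the second factor. For the hashed penalty, expand the average over its $m$ seeds and repeat every other term $m$ times. We obtain
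$$mK(u,u')=\sum_{j=1}^R\chi_jf_j(u)g_j(u'),\qquad R=O(mL^2),$$
where $\chi_j$ is a sign and $f_j,g_j$ take values in $[0,1]$. In every term, either $f_j$ is Boolean or both factors depend only on the last indices $i_L,i'_L$. These indices belong to the auditor, since $L$ is even.

**Tests.** Take $w,\alpha,\alpha'$ from Lemma 7. A test is a triple $(\chi,f,g)$. It emits the word $\chi w$ in the preamble. At the first common leaf it emits $\chi\alpha$ with probability $f(u)$, and at the second it emits $\chi\alpha'$ with probability $g(u')$. For each term $j$ we include four tests,
$$(\chi_j,f_j,g_j),\qquad(-\chi_j,f_j,0),\qquad(-\chi_j,0,g_j),\qquad(\chi_j,0,0).$$
Thus $T=4R$.

Fix a test $(\chi,f,g)$, and let $\xi,\xi'\in\{0,1\}$ be the coins tossed for it at the two common leaves. The prover tosses these coins whether or not the test is active. If it is active, the payoff is
$$\chi\big(F(w)+a_1\xi+a_2\xi'+\kappa\xi\xi'\big), \tag{8}$$
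where $a_1=F(w\alpha)-F(w)$ and $a_2=F(w\alpha')-F(w)$.

We claim that if one player is honest, then $J$ is uniform and independent of all these coins, and
$$\mathbb E\xi=\mathbb Ef(u),\qquad\mathbb E\xi'=\mathbb Eg(u'),\qquad\mathbb E[\xi\xi']=\mathbb E[f(u)g(u')]. \tag{9}$$

**Honest prover.** Condition on the auditor's trajectory and on the prover's indices and bits. These determine $u$ and $u'$. The prover ignores its share and coins, so its share is still uniform. Given the share as well, the coins are independent with the prescribed means. This proves the claim.

**Honest auditor.** The auditor's share is independent of its indices and of the prover's trajectory, taken together. So $J$ is uniform and independent of the coins.

Now condition on the auditor's indices. Whether a given leaf is the common leaf, and which bit the prover displays there, are settled before the coins at that leaf are tossed. This gives the first two identities in (9). It also gives
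$$\mathbb E[\xi\xi']=\mathbb E[\xi\,g(u')].$$
If $f$ is Boolean, then $\xi=f(u)$. Otherwise $f(u)$ and $g(u')$ are both fixed by the conditioning. In either case the third identity follows.

Finally, sum the expectation of (8) over the four tests of term $j$. By (9), the constant and linear parts cancel, leaving $\kappa\chi_j\,\mathbb E[f_j(u)g_j(u')]$. Summing over $j$ and dividing by $T$ gives $U=(\kappa m/T)\,\mathbb EK$. ∎

### D.5 Proof of Theorem 10

By Lemmas 8 and 9, the honest strategies satisfy Definition 5 with $a=0$ and $\rho=\kappa m\lambda_{-1}/T$. A state consists of the role, the share, the $O(L)$-valued tour record, the state of the recall process and one signal bit. This proves (3).

Let $L$ be constant or at most $\log^*n+2$. By (2), the tree has at most
$$n\,(512L^2\lg n)^{3L}=n^{1+o(1)}$$
leaves, and at most twice as many nodes. Each contact takes $2T=n^{o(1)}$ steps. Hence $n\le H\le n^{1+o(1)}$, and the tables of the MDP can be written in polynomial time.

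We choose the parameters as follows, for sufficiently large $n$.

1. Fix an even $L>k$ and use the quadratic penalty. Then $S=O(1)$ and $1/\rho=O((\lg^{(L)}n)^6)=o(\lg^{(k)}H)$.
2. Fix an even $L>k$ and use the hashed penalty. Then $\rho=\Omega(1)$ and $S=O((\lg^{(L+1)}n)^3)\le\lg^{(k)}H$.
3. Let $L$ be the least even integer that is at least $\max\{2,\log^*n\}$, and use the quadratic penalty. Then $n_L=O(L^6)$, so $S=O(L^3)$ and $1/\rho=O(L^{14})$.

In each case, Proposition 3 gives PSPACE-hardness and a memory lower bound of $n/2-\log_2S=H^{1-o(1)}$ bits. ∎
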